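# Limits of cluster expansions in dilute systems: divergence results for random K-satisfiability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cluster expansion of Semerjian and Cugliandolo gives the entropy of random K-SAT below the percolation threshold $\alpha_p$. Its rearrangement in powers of the clause density $\alpha$ has been used far beyond this threshold. We prove lower bounds on the terms of the rearranged expansion, for every $K\ge2$ and every finite temperature, zero included. On the limiting Poisson tree, the series for the contribution of one variable almost surely converges if and only if the cluster of that variable is finite. After averaging over disorder, the sum over topologies is absolutely convergent for $\alpha<0.278\,\alpha_p$, but not for $\alpha>0.736\,\alpha_p$. For $\alpha>\alpha_p/e$, the variance per variable of the truncated expansion is unbounded in the order of truncation. We leave open whether cancellations between topologies make the power series of the mean entropy converge on a larger domain.

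## 1. Introduction

Expansions in the connectivity are among the few explicit tools available for dilute disordered systems. Monasson and Zecchina [2] expanded the replica symmetric (RS) entropy of random K-SAT to eighth order in $\alpha$, and evaluated the result up to the satisfiability threshold. Semerjian and Cugliandolo [1] recovered the first orders without replicas, by summing over finite clusters and expanding the exponential factors in the cluster probabilities. The direct sum is exact below $\alpha_p=1/(K(K-1))$. They left the range of the rearranged sum open, and conjectured that it remains exact on the percolating cluster for quantities that depend weakly on loops. A similar prescription is used in [3].

The authors of [1] suspected that loops do affect the entropy as soon as $\alpha>\alpha_p$. This has since been ruled out (see Section 2). One might therefore expect the rearranged expansion to converge well beyond $\alpha_p$, at least at high temperature. In this article we exhibit an obstruction that is already present on trees. The following statements hold for every $K\ge2$ and every inverse temperature $0<\beta\le\infty$.

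* At a variable of the infinite cluster, the term of order $n$ almost surely exceeds $(\alpha/\alpha_p)^{n/2-o(n)}$ in modulus for infinitely many $n$. All cancellations within each order are taken into account. The percolation threshold is thus the exact limit of the local expansion (Theorem 1).
* The disorder-averaged sum over topologies loses absolute convergence strictly below percolation, between $0.278\,\alpha_p$ and $0.736\,\alpha_p$ (Theorem 2).
* The variance per variable of the truncated expansion is unbounded for $\alpha>\alpha_p/e$. The power series for the covariance of two formulae with correlation $\theta$ converges for a set of $\theta$ of measure at most $4\alpha_p/(e\alpha)$ (Theorem 3).

These statements do not determine the radius of convergence of the series for the mean entropy, in which the average is taken and the topologies of each order are added first.

Section 2 defines the model and recalls earlier results. Section 3 introduces the weights of the rearranged expansion and our tools for bounding them. The theorems are proved in Section 4 and discussed in Section 5. Section 6 gives an example in the Viana–Bray model, and Section 7 concludes. The lemmas are proved in the Appendix.

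## 2. K-satisfiability

A formula $H$ is a set of clauses, each on $K$ distinct variables out of $N$. We write $|H|$ for its number of clauses, and $E_H(x)$ for the number violated by an assignment $x$. Set
$$S(H)=\ln\Big(2^{-N}\sum_x e^{-\beta E_H(x)}\Big).$$
For $\beta=\infty$, let $S(H)$ be the logarithm of the fraction of assignments that minimize $E_H$, so that $N\ln2+S$ is the ground state entropy. The random formula $F$ contains each possible clause independently with probability $p=\alpha N/(2^K\binom NK)$. We use
$$k=K-1,\qquad d=K\alpha,\qquad c=kd=\alpha/\alpha_p,\qquad \lambda=1-e^{-\beta},\qquad L_n=kn+1 .$$
Thus $L_n$ is the number of variables in a tree with $n$ clauses.

Around a given variable $o$, the formula converges locally to the Poisson tree $\mathcal T$. Each variable of $\mathcal T$ has a Poisson($d$) number of child clauses, and each clause has $k$ child variables. This tree is infinite with positive probability exactly when $c>1$.

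By flipping variables, we arrange that every variable other than the root is negated in its parent clause. One sign per clause remains: $\epsilon_a=+1$ if the parent variable is not negated in $a$, and $\epsilon_a=-1$ otherwise. These signs are independent and uniform, and $\langle\cdot\rangle$ denotes the average over them.

Below, $T$ is a finite rooted signed tree with ordered children. If the variable $j$ has $d_j$ child clauses, put
$$\gamma(T)=\frac{(d/2)^{|T|}}{\prod_j d_j!},\qquad \Gamma_n=\sum_{|T|=n}\gamma(T)=\frac{d^nL_n^{\,n-1}}{n!}\asymp\frac{(ec)^n}{n^{3/2}} . \tag{1}$$
The formula for $\Gamma_n$ follows by Lagrange inversion of $y=e^{dy^k}$. For a function of trees that ignores the ordering, the expected sum over the subtrees of $\mathcal T$ containing $o$ is the sum over $T$ with weights $\gamma(T)$.

The RS formula is now known to hold beyond percolation. Talagrand proved it at high temperature [4], and Achlioptas et al. proved it throughout the satisfiable phase of 2-SAT [5]. For $K\ge3$, Chatterjee et al. [7], following Montanari and Shah [6], proved it up to the Gibbs uniqueness threshold. The limiting variance of the 2-SAT entropy is obtained in [8] from pairs of correlated formulae. These results rest on cavity arguments and do not address the convergence of the expansion.

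That rare regions can spoil a perturbation series is an idea due to Griffiths [9]; see also [10]. It motivates our construction, although here the couplings are bounded and arbitrarily weak when $\beta$ is small.

## 3. The method

### 3.1 The rearranged expansion

We write the subtraction of smaller clusters described in [1] with the usual inclusion–exclusion weights [11]:
$$w(H)=\sum_{H'\subseteq H}(-1)^{|H\setminus H'|}S(H'),\qquad S(F)=\sum_{H\subseteq F}w(H). \tag{2}$$
Since $S$ is additive over components, $w$ vanishes on disconnected formulae. If each weight is divided equally among its variables, the share of $o$ is the *local series*
$$\sum_{n\ge1}\frac{W_n}{L_n},\qquad W_n=\sum_{o\in T\subseteq\mathcal T,\ |T|=n}w(T). \tag{3}$$
On a finite cluster this series terminates, and the shares add up to the value of $S$ on the cluster.

We have $|w(H)|\le C|H|2^{|H|}$. The standard bound on connected subsets of a graph shows that $F$ has on average at most $\alpha N(eK^2\alpha)^{n-1}$ connected subformulae with $n$ clauses. For fixed $n$, on average $O(1)$ of them are not trees. Hence, for small $\alpha$, dominated convergence gives
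$$\lim_{N\to\infty}\frac{\mathbb E S(F)}N=\sum_{n\ge1}s_n\alpha^n,\qquad s_n\alpha^n=\frac{\mathbb EW_n}{L_n}=\frac1{L_n}\sum_{|T|=n}\gamma(T)\langle w(T)\rangle . \tag{4}$$
For $\beta=\infty$ this is the series of [1], without its constant term $\ln 2$. For instance, when $K=2$ it gives $s_1=\ln(3/4)$ and $s_2=\ln(80/81)$.

### 3.2 A signed measure attached to a tree

Let $h(T)$ be the logarithm of the odds that the root is TRUE, and let $\sigma(x)=1/(1+e^{-x})$. These fields obey
$$h_j=\sum_{a\text{ child of }j}\epsilon_au_a,\qquad u_a=-\ln(1-\lambda\Pi_a),\qquad \Pi_a=\prod_{i\text{ child of }a}\sigma(h_i). \tag{5}$$
Let $\partial T$ be the set of *leaves*, that is, of clauses with no clause below them. Define
$$\mu_T=\sum_{H\subseteq T}(-1)^{|T\setminus H|}\delta_{h(H)}=\sum_{I\subseteq\partial T}(-1)^{|I|}\delta_{h(T\setminus I)} . \tag{6}$$
For the second equality, fix the component of the root in $H$. The alternating sum over the clauses that do not touch this component vanishes unless there are none.

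The total variation norm satisfies $\|\mu_T\|\le2^{|\partial T|}$, and the total mass is zero if $T$ has a clause. By (5), the support lies in $[-|T|,|T|]$. We write $\hat\mu(t)=\int e^{itx}d\mu(x)$.

Let $T\cup T'$ denote two trees glued at their roots. Let $T^\pm$ be obtained by placing $T$ under the first child variable of a new clause with sign $\pm$. Then
$$\mu_{T\cup T'}=\mu_T*\mu_{T'},\qquad \mu_{T^\pm}=(\pm\varphi)_*\mu_T\quad(|T|\ge1), \tag{7}$$
where $\varphi(x)=-\ln(1-\kappa\sigma(x))$ and $\kappa=\lambda2^{2-K}$. Note that
$$0<\varphi(x)\le\ln(1+e^x),\qquad \kappa\sigma(x)\sigma(-x)\le\varphi'(x)\le\sigma(x). \tag{8}$$
We call $B=(T^-)^-$ a *block*. By (8), $\mu_B$ is supported in $[-\ln2,0]$.

Put $f(x)=\ln\cosh(x/2)$. If two forests $H,H'$ share only the root and have fields $h,h'$ there, then
$$S(H\cup H')=S(H)+S(H')+f(h+h')-f(h)-f(h').$$
Only $f(h+h')$ survives the double alternating sum in (2). Therefore
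$$w(T)=\int f\,d\mu_T\qquad\text{if the root belongs to at least two clauses.} \tag{9}$$

A *chain* is a tree whose clauses lie on a single line of descent. For a chain $P$ with $j$ clauses, $\mu_P=\delta_y-\delta_{y'}$, and induction using (8) gives
$$|y|,|y'|\le\ln(j+1),\qquad |y-y'|\le 2/(j+1). \tag{10}$$

### 3.3 Two levels of large degree

The atoms of $\mu_T$ are usually very close to each other, so their contributions to (9) nearly cancel. They can nevertheless be resolved at high frequency.

**Lemma 1.** *There is $C_0=C_0(K,\beta)>0$ with the following property. If $|T|=m\ge1$, then $\mu_T$ has an atom of mass $\pm1$, and $\langle\mu_T\rangle$ has an atom of mass $2^{-m}$. Each lies at distance at least $e^{-C_0m}$ from the other atoms of the same measure.*

From now on set
$$\tau=\big(e^{C_0+3}\max(1,c)\big)^m,\qquad R=\lceil\tau^2\rceil .$$
With $\eta=e^{-C_0m}$, the probability density $\Phi(t)=(1-\cos\eta t)/(\pi\eta t^2)$ has Fourier transform $(1-|x|/\eta)_+$. Centre this triangle on the isolated atom. Since $2^m\int_{|t|>\tau}\Phi\le2^{-m-1}$, we obtain
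$$\int_{-\tau}^{\tau}|\hat\mu_T|\,\Phi\ge\frac12,\qquad \int_{-\tau}^{\tau}|\langle\hat\mu_T\rangle|\,\Phi\ge2^{-m-1}\qquad(|T|=m). \tag{11}$$

The function $f$ damps the frequency $t$ by roughly $e^{-\pi|t|}$, and this loss must be shared among many blocks. We shall join $D$ blocks of $m$ clauses at one variable, and then join $R$ such branches at another. The tree has about $RDm$ clauses, while the losses from the damping and from the large degrees are only $e^{O(Rm)}$.

Throughout, $C$ denotes constants that depend only on $K,\beta,\alpha$, whereas $C_D$ may also depend on $D$. We always take $m$ large after all other parameters are fixed. In particular $\ln R\le Cm$ and $C_D\le e^m$.

The next lemma carries the frequency through the clause between the two levels. All measures below are real and finitely supported.

**Lemma 2.** *Fix $D$ and $x_*>0$, and let $m$ be large. Let $\xi$ be a random signed measure supported in $[-x_*,x_*]$. If $\kappa=1$, it may instead be even and supported in $[-m,m]$. Suppose that, for some $Y>0$ and $|t_0|\le\tau$,*
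$$\mathbb E|\hat\xi(t_0)|\ge Y,\qquad \mathbb E\|\xi\|\le\tau Y .$$
*Let $\nu$ be either $\varphi_*(\xi_1*\dots*\xi_D)$ or its even part, where the $\xi_j$ are independent copies of $\xi$. Then $\mathbb E|\hat\nu(t)|\ge Y^D\tau^{-3}$ for some $|t|\le R$.*

A small additional tree converts a large Fourier coefficient into a large weight.

**Lemma 3.** *For large $R$ there is a tree $G_R$, made of chains glued at the root and having at most $CR$ clauses, with the following property. Suppose that $\omega$ is supported in $[-R,R]$, annihilates affine functions, and has $\|\omega\|\le e^{R^2}$. Then for $|t|\le R$,*
$$|\hat\omega(t)|\le e^{CR}\Big(\max_{G}\Big|\int f\,d(\omega*\mu_G)\Big|+e^{-R^2}\Big),$$
*where $G$ ranges over the rooted subtrees of $G_R$, including the one without clauses.*

The last lemma turns many rare opportunities into a likely event. It follows from a known bound on the sensitivity of polynomial threshold functions [12].

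**Lemma 4.** *Let $\Psi$ be a real function of $r$ independent random elements. Assume that it is a sum of functions each depending on at most $q$ of them. Suppose that, conditionally on any $r-1$ of the elements, $|\Psi|>M$ has probability at least $\varepsilon$. Then*
$$\mathbb P(|\Psi|\le M)\le6\,\varepsilon^{-1}r^{-2^{-q}} .$$

## 4. Divergence of the cluster expansion for K-SAT

### 4.1 The percolating cluster

**Theorem 1.** *Let $K\ge2$, $0<\beta\le\infty$ and $\alpha>\alpha_p$. Almost surely on the event that $\mathcal T$ is infinite,*
$$\limsup_{n\to\infty}|W_n|^{1/n}\ge\sqrt{\alpha/\alpha_p}.$$
*Consequently, for every $\alpha>0$, the local series (3) almost surely converges if and only if $\mathcal T$ is finite.*

**Proof.** Fix a large integer $q$, then a large $D$, and set $\ell=\lceil RDm/q\rceil$.

*Step 1: one block.* Take two Poisson trees that share their first $m-3$ generations of clauses and are independent below. In each of them, sum $\mu_{(Q^-)^-}$ over the chains $Q$ with $m-2$ clauses that start at the root. Let $\xi$ be the first sum minus the second.

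Condition on the common part, and let $Z$ be the number of variables in its last generation. A chain is specified by one of these variables and by the sign of its last clause. Thus
$$\xi=\sum_BX_B\,\mu_B ,$$
where the sum has $2Z$ terms and each $B$ is a block with $m$ clauses. The $X_B$ are independent differences of two Poisson($d/2$) variables.

We use the inequality $\mathbb E|X|\ge(\mathbb E|X|^2)^{3/2}(\mathbb E|X|^4)^{-1/2}$. It shows that the conditional mean of $|\hat\xi(t)|$ is at least
$$C^{-1}\Big(\sum_B|\hat\mu_B(t)|^2\Big)^{1/2}\ge C^{-1}(2Z)^{-1/2}\sum_B|\hat\mu_B(t)|\qquad(Z>0).$$
Since $\mathbb EZ=c^{m-3}$ and $\mathbb EZ^2\le Cc^{2m}$, it also gives $\mathbb E\sqrt Z\ge c^{m/2}/C$. Integrating against $\Phi$ and using (11), we find $|t_0|\le\tau$ with $\mathbb E|\hat\xi(t_0)|\ge c^{m/2}/C$. Moreover $\mathbb E\|\xi\|\le Cc^m$.

*Step 2: one branch.* Let $\nu=\varphi_*(\xi_1*\dots*\xi_D)$. It has mass zero and is supported in $[0,\ln2]$. Lemma 2 gives $|t|\le R$ with
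$$\mathbb E|\hat\nu(t)|\ge c^{Dm/2}\tau^{-3}/C_D .$$
Given the common parts, $\hat\nu(t)$ is a combination of the orthogonal products $X_{B_1}\cdots X_{B_D}$, with coefficients of modulus at most $2^D$. Hence $\mathbb E|\hat\nu(t)|^2\le C_Dc^{Dm}$. By the Paley–Zygmund and Markov inequalities, with probability at least $\tau^{-7}$,
$$|\hat\nu(t)|\ge c^{Dm/2}\tau^{-4}\qquad\text{and}\qquad\|\nu\|\le e^{R-1}. \tag{12}$$
Because $|\hat\nu(t)|\le|t|\,\|\nu\|$, this also shows that $|t|\ge e^{-2R}$.

*Step 3: joining the branches.* Let $v$ be a variable of generation $2\ell$ in $\mathcal T$. Let $P$ be the path from $v$ to $o$, regarded as a chain rooted at $v$. Since $|t|\le R\le\ell$, Lemma 1 and (10) give
$$|\hat\mu_P(t)|\ge\tfrac12|t|\,e^{-2C_0\ell}.$$

Take $R$ independent copies of $\nu$ and put $\omega=\mu_P*\nu_1*\dots*\nu_R$. With probability at least $\tau^{-7R}$ all the copies satisfy (12). On this event $\omega$ meets the hypotheses of Lemma 3, and
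$$|\hat\omega(t)|\ge c^{RDm/2}e^{-CRm-C\ell}.$$
The error $e^{-R^2}$ is negligible, and $G_R$ has at most $2^{CR}$ subtrees. So there is a subtree $G$, depending only on $P$ and the parameters, such that
$$\mathbb P\Big(\Big|\int f\,d(\omega*\mu_G)\Big|\ge c^{RDm/2}e^{-CRm-C\ell}\Big)\ge e^{-CRm}. \tag{13}$$
Set
$$n=2\ell+R(Dm+1)+|G| .$$
Then $RDm\le n\le(q+3)\ell$, and $n$ takes at most $CR$ values as $P$ varies.

*Step 4: removing all other subtrees.* Fix arbitrarily the part of $\mathcal T$ that is not below $v$. Below $v$ place $G$ and $R$ further clauses of sign $+$. Under the first child variable of each of these $R$ clauses, place $D$ trees of the form $(\mathcal T_{ij}^-)^-$. Add nothing else.

For each of the $RD$ trees $\mathcal T_{ij}$ we have the two versions of Step 1, which we label by $z_{ij}\in\{0,1\}$. For $I\subseteq\partial G$, let $W_n^{z,I}$ be the value of $W_n$ when the versions $z$ are used and the leaves in $I$ are deleted. We claim that
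$$\sum_{z,I}(-1)^{|z|+|I|}\,W_n^{z,I}=\int f\,d(\omega*\mu_G). \tag{14}$$

Indeed, a subtree containing $o$ cancels from the left side unless it contains every leaf of $G$ and reaches beyond the common part in every $\mathcal T_{ij}$. It must then contain $P$, all of $G$, the $R+2RD$ connecting clauses, and a chain with $m-2$ clauses in each $\mathcal T_{ij}$. These make up $n$ clauses, so it contains nothing else. Rooting the surviving subtrees at $v$ and applying (7) and (9) proves (14).

The left side of (14) has at most $2^{RD+CR}\le e^{Rm}$ terms. By (13), one of them exceeds
$$M=c^{RDm/2}e^{-CRm-C\ell}$$
in modulus with probability at least $e^{-CRm}$, after enlarging $C$.

For fixed $(z,I)$, the tree below $v$ is a Poisson tree conditioned on the numbers and signs of the child clauses of at most $CRD$ variables. The variable $v$ has at most $CR$ child clauses, and each of the others has at most $D$. The conditioning event therefore has probability at least $e^{-CR\ln R-C_DR}\ge e^{-CRm}$. We conclude that, in the unconditioned tree,
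$$\mathbb P\big(|W_n|>M\ \big|\ \text{the part of }\mathcal T\text{ not below }v\big)\ge e^{-CRm}. \tag{15}$$

*Step 5: many locations.* Condition on the first $2\ell$ generations. Suppose that at least $c^{\ell/2}$ variables of generation $\ell$ have descendants in generation $2\ell$, and select one such descendant for each. Among the selected variables, keep $r\ge c^{\ell/3}$ that have the same value of $n$. Condition on everything that is not below these $r$ variables.

Their ancestral paths between generations $\ell$ and $2\ell$ are disjoint, so a subtree with $n$ clauses reaches at most $q+3$ of them. Thus $W_n$ is a sum of functions each depending on at most $q+3$ of the $r$ independent trees below them. Lemma 4 and (15) give
$$\mathbb P(|W_n|\le M)\le6\exp\Big(CRm-\frac{\ln c}{3q\,2^{q+3}}\,RDm\Big)\le e^{-m},$$
provided $D$ is large in terms of $q$.

On survival, the variables with an infinite line of descent form a Galton–Watson tree of mean $c$. By the Kesten–Stigum theorem [13], their number in generation $\ell$, divided by $c^\ell$, has a positive limit. The supposition above therefore holds for all large $m$. By the Borel–Cantelli lemma, almost surely on survival and for all large $m$, we have $|W_n|>M$ for some $n\in[RDm,(q+3)\ell]$. Hence
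$$\limsup_n\frac{\ln|W_n|}n\ge\frac{\frac12\ln c-C/D-C/q}{1+3/q}.$$
Let $D\to\infty$ and then $q\to\infty$. ∎

### 4.2 The sum over topologies

Define
$$A_n=\frac1{L_n}\sum_{|T|=n}\gamma(T)\,|w(T)|,\qquad \tilde A_n=\frac1{L_n}\sum_{|T|=n}\gamma(T)\,|\langle w(T)\rangle| .$$
Thus $\tilde A_n$ is the sum of the absolute contributions to (4) of the topologies with $n$ clauses, when the signs are averaged first as in [1]. Let $c_0=0.2784\ldots$ solve $c_0e^{c_0}=1/e$.

**Theorem 2.** *For $K\ge2$, $0<\beta\le\infty$ and $c=\alpha/\alpha_p>0$,*
$$ec\le\limsup_nA_n^{1/n}\le\frac c{c_0},\qquad \frac{ec}2\le\limsup_n\tilde A_n^{1/n}\le\frac c{c_0}.$$
*In particular, the sum over topologies is absolutely convergent for $\alpha<c_0\alpha_p$, but not for $\alpha>2\alpha_p/e$.*

**Proof.** *Upper bounds.* If $|T|=n\ge2$, move the root to a variable of degree at least two. This creates at most one new leaf, so (9) gives $|w(T)|\le n2^{|\partial T|+1}$. The sum $\sum_T\gamma(T)2^{|\partial T|}$ is the increasing limit of the iteration $y\mapsto e^{d(y^k+1)}$ started at $1$. With $x=k\ln y$, it is finite when $x=c(e^x+1)$ has a positive root. This happens for $c\le\max_xx/(e^x+1)=c_0$. The upper bounds follow because $\tilde A_n\le A_n$ and $A_n$ is proportional to $c^n$.

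*A random tree with a large Fourier transform.* We prove both lower bounds together. For $A_n$ put $b=1$. For $\tilde A_n$ put $b=1/2$, and read $\langle\mu\rangle$ and $\langle w\rangle$ for $\mu$ and $w$ in what follows.

Draw a tree $Q$ with $m-2$ clauses from the distribution $\gamma/\Gamma_{m-2}$, and let $B=(Q^-)^-$. From independent copies form
$$U=(B_1\cup\dots\cup B_D)^{\pm},\qquad T=U_1\cup\dots\cup U_R ,$$
where the top sign of each $U$ is uniform. Then $|T|=n=R(Dm+1)$.

By (11), Lemma 2 applies to $\xi=\mu_B$ with $Y=b^m/2$. In the sign-averaged case $\xi$ is even, and it is supported in $[-\varphi(\infty),\varphi(\infty)]$ if $\kappa<1$ and in $[-m,m]$ if $\kappa=1$. We obtain $\mathbb E|\hat\mu_U(t)|\ge b^{Dm}\tau^{-4}$ at some $|t|\le R$.

This expectation is Lipschitz in $t$ with constant $(Dm+1)2^{Dm}$. It therefore exceeds $b^{Dm}\tau^{-5}$ on a subinterval of $[-R,R]$ of length $e^{-R}$. Regard $\psi=\hat\mu_T$ as a vector in
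$$\mathcal H=L^2\Big(\mathbb R,\frac{dt}{2t\sinh\pi t}\Big).$$
Since $\mathbb E|\psi(t)|=(\mathbb E|\hat\mu_U(t)|)^R$, the Cauchy–Schwarz inequality on that subinterval yields
$$\mathbb E\|\psi\|\ge b^{RDm}e^{-CRm}. \tag{16}$$

*Weights as scalar products.* Let $T'$ be an independent copy of $T$, with vector $\psi'$. From
$$f(x)=\int_{\mathbb R}\frac{1-\cos tx}{2t\sinh\pi t}\,dt$$
and (9) we get $w(T\cup T')=-\int\psi\psi'\,dt/(2t\sinh\pi t)$. Reversing the top signs of $T'$ conjugates $\psi'$ and preserves its law. Hence
$$\mathbb E|w(T\cup T')|=\mathbb E|(\psi,\psi')| .$$

The vectors $\psi$ lie close to a space of small dimension. To see this, put $e_x(t)=e^{itx}-1$, so that $\psi=\int e_x\,d\mu_T(x)$. The map $x\mapsto e_x\in\mathcal H$ is analytic for $|\mathrm{Im}\,x|<\pi/2$, and $\|e_x\|\le C|x|$ for $|\mathrm{Im}\,x|\le1$. Take the span of its first $4n$ Taylor coefficients at each integer of $[-n,n]$. This space has dimension at most $12n^2$. It approximates every $e_x$ with real $|x|\le n$ to within $Cn16^{-n}$, and hence $\psi$ to within $Cn8^{-n}$.

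Let $X,X'$ be the projections of $\psi,\psi'$ on this space. We use the trace argument behind the Welch bound [14]. The positive operator $\Sigma=\mathbb E[XX^*/\|X\|]$ satisfies
$$\mathbb E|(X,X')|\ge\mathbb E\frac{|(X,X')|^2}{\|X\|\|X'\|}=\operatorname{tr}\Sigma^2\ge\frac{(\operatorname{tr}\Sigma)^2}{12n^2}=\frac{(\mathbb E\|X\|)^2}{12n^2}.$$
For large $D$ the right side of (16) exceeds $4^{-n}$, so the projection errors are negligible. Thus
$$\mathbb E|w(T\cup T')|\ge b^{2RDm}e^{-CRm}.$$

*Counting.* The law of $T\cup T'$ is proportional to $\gamma$ on a family of trees with $2n$ clauses. By (1), the total weight of this family is
$$\frac1{(2R)!}\Big[\frac d{D!}\Big(\frac{d^2}4\Gamma_{m-2}\Big)^D\Big]^{2R}\ge(ec)^{2RDm}e^{-CRm}.$$
The corresponding sum, $A_{2n}$ or $\tilde A_{2n}$, is therefore at least $(bec)^{2RDm}e^{-CRm}$. Take the $2n$-th root, let $m\to\infty$, and then let $D\to\infty$. ∎

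### 4.3 Fluctuations

Large weights also affect quantities that involve no absolute values. Let $S_n(F)$ be the sum of $w(H)$ over the trees $H\subseteq F$ with at most $n$ clauses. Let $F'$ be obtained from $F$ as follows: independently, each possible clause keeps its status with probability $\theta$ and is redrawn otherwise.

Insert (2) in the covariance of $S(F)$ and $S(F')$. The events $H\subseteq F$ and $H'\subseteq F'$ are independent unless $H$ and $H'$ share a clause. If they do, the covariance is $p^{|H\cup H'|}(\theta^{|H\cap H'|}+o(1))$, and it lies between $0$ and $p^{|H\cup H'|}$. The argument leading to (4) gives, for small $\alpha$,
$$\lim_{N\to\infty}\frac{\operatorname{Cov}(S(F),S(F'))}N=\sum_{n\ge1}v_n(\theta)\,\alpha^n, \tag{17}$$
where
$$v_n(\theta)\,\alpha^n=\frac1{L_n}\sum_{|T|=n}\gamma(T)\sum_{\substack{H\cup H'=T\\ H\cap H'\ne\emptyset}}\theta^{|H\cap H'|}\,w(H)\,w(H').$$
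Unions and intersections here refer to sets of clauses.

**Theorem 3.** *Let $K\ge2$, $0<\beta\le\infty$ and $\alpha>0$.*

*(a) The truncated expansion satisfies*
$$\limsup_{n\to\infty}\Big(\liminf_{N\to\infty}\frac{\operatorname{Var}S_n(F)}N\Big)^{1/n}\ge\frac{e\alpha}{\alpha_p}.$$

*(b) The set of $\theta\in[0,1]$ for which the power series (17) converges at $\alpha$ has Lebesgue measure at most $4\alpha_p/(e\alpha)$.*

**Proof.** Put $V_n=L_n^{-1}\sum_{|T|=n}\gamma(T)w(T)^2$. The Cauchy–Schwarz inequality gives $A_n^2\le V_n\Gamma_n$. By (1) and Theorem 2, $\limsup V_n^{1/n}\ge ec$.

(a) The quantity $S_n$ is a multilinear polynomial of degree at most $n$ in the clause indicators. Centring the indicators makes its monomials orthogonal and leaves the coefficients of degree $n$ unchanged. Hence
$$\operatorname{Var}S_n\ge(p(1-p))^n\sum_Hw(H)^2=N(V_n+o(1)),$$
where the sum is over all possible trees with $n$ clauses.

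(b) As a polynomial in $\theta$, the term $v_n(\theta)\alpha^n$ has degree at most $n$, and its coefficient of $\theta^n$ is $V_n$. Pólya's inequality [15] states that the real set on which a monic polynomial of degree $n$ has modulus at most $M$ has measure at most $4M^{1/n}$. So the set of $\theta$ for which all terms of (17) are bounded by $M$ has measure at most
$$\liminf_n4(M/V_n)^{1/n}\le\frac4{ec}.$$
These sets increase with $M$, and their union contains every point of convergence. ∎

## 5. Discussion

The obstruction comes from variables of exceptionally large degree. This helps to explain why it is not visible in the low orders computed in [1, 2].

To make this precise, consider trees with all degrees at most $\Delta$, and suppose that $\Lambda=2^{K-2}/(eK\Delta)>1$. Replace $\lambda$ in clause $a$ by $\lambda z_a$, with complex $|z_a|\le\Lambda$. For $|h|\le1/2$ we have $|\sigma(h)|\le e^{|h|}/2$. Induction in (5) then gives
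$$|u_a|\le\frac1{K\Delta},\qquad |h_j|\le\frac1K .$$
Adding the $n$ clauses one at a time shows that $S$ is analytic in this polydisc, with $|S|\le n$. Since $w=\int_{[0,1]^n}\partial_{z_1}\cdots\partial_{z_n}S$, Cauchy's estimate gives
$$|w(T)|\le n(\Lambda-1)^{-n}.$$

The sum restricted to these trees thus converges absolutely when $ec<\Lambda-1$. For large $K$ and $\Delta=2^{K/2}$, this reaches densities of order $2^{K/2}/K^3$, where the mean degree is still much smaller than $\Delta$. Restoring the omitted trees brings the threshold of absolute convergence down to order $1/K^2$.

We have not proved that $\sum s_n\alpha^n$ diverges. Theorem 1 concerns the terms before the average over disorder, and Theorem 2 concerns their sum over topologies in absolute value. If the mean series converges beyond $2\alpha_p/e$, it does so through exponentially precise cancellations between different topologies. Likewise, Theorem 3(b) gives no information on any prescribed value of $\theta$, such as $\theta=1$.

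## 6. Dilute spin glasses: a series with radius exactly $c_0$

The constant $c_0$ cannot be increased by an argument that uses only additivity and a linear bound in the cluster size. Consider the Viana–Bray model [16] with uniform couplings $\pm1$, mean connectivity $c<1$ and zero temperature.

A tree with $n$ spins has two opposite ground states, and an infinitesimal field selects one with nonnegative magnetization. The mean of this magnetization is the mean modulus of a sum of $n$ independent signs, namely
$$\frac1\pi\int_0^\pi\frac{1-\cos^nx}{1-\cos x}\,dx .$$
Put $z=ce^{-c}$ and $\mathcal U(z)=\sum_{n\ge1}n^{n-2}z^n/n!$. The cluster sum for the magnetization per spin $\mathcal M(c)$ becomes
$$c\,\mathcal M(c)=\frac1\pi\int_0^\pi\frac{\mathcal U(z)-\mathcal U(z\cos x)}{1-\cos x}\,dx .$$
For complex $|c|<c_0$ we have $|z|<1/e$, so $\mathcal M$ is analytic in this disc.

The function $\mathcal U$ is a polynomial in the Lambert function of $-z$, and is analytic outside $[1/e,\infty)$. Every part of the integral is therefore analytic at $z=-1/e$, except possibly
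$$\int_{\pi/2}^\pi\frac{\mathcal U(z\cos x)}{1-\cos x}\,dx .$$
This is a series in $-z$ with positive coefficients and radius $1/e$. By Pringsheim's theorem it is singular at $z=-1/e$. The map $c\mapsto z$ is locally invertible at $-c_0$, so the power series of $\mathcal M$ has radius exactly $c_0$. In this example the rearrangement reduces the range of the expansion from $c<1$ to about $c<0.278$.

## 7. Conclusions and perspectives

The RS description of random K-SAT survives the percolation transition, but the local cluster expansion does not. It diverges on the infinite cluster for every $K\ge2$ and at every finite temperature. Its average over disorder stops being absolutely convergent even earlier.

Two questions remain. The first is the exact threshold of absolute convergence, which Theorem 2 places between $c_0\alpha_p$ and $2\alpha_p/e$. The second is whether the coefficients $s_n$ of the mean entropy inherit the growth of the weights. Our proofs exclude cancellations by using the disorder of a given sample or by using positivity, and neither tool applies directly to $s_n$.

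## Appendix

**Proof of Lemma 1.** In (5), deleting a clause $b$ amounts to setting $\epsilon_b=0$. Let $\epsilon_b$ vary in $[-1,1]$, with the ancestors $a$ of $b$ keeping signs $\pm1$. If $j(a)$ is the child variable of $a$ on the path to $b$, then
$$\frac{\partial h}{\partial\epsilon_b}=u_b\prod_a\epsilon_a\,\frac{\lambda\Pi_a\,\sigma(-h_{j(a)})}{1-\lambda\Pi_a}.$$
This derivative is nonzero, and its sign depends only on the signs of the ancestors.

For $\beta<\infty$ we have $|h_j|\le\beta d_j$ and $u_b\ge\lambda\Pi_b$. The derivative thus has modulus at least $(\lambda2^{-K})^me^{-2\beta m}$. For $\beta=\infty$ and $\epsilon\in\{-1,0,1\}^m$, the number $e^h$ is a ratio of integers in $[1,2^{km}]$, so distinct values of $h$ differ by at least $4^{-km}/2$. In both cases, changing $\epsilon_b$ from $\pm1$ to $0$ moves $h$ by at least $e^{-C_0m}$.

For fixed signs, deleting a given leaf moves $h$ in a direction that does not depend on which other leaves are deleted. The maximum of $h(T\setminus I)$ is therefore attained at a single $I$, and every other $I$ gives a value smaller by at least $e^{-C_0m}$. This is the required atom of $\mu_T$.

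For $\langle\mu_T\rangle$, take the term with all signs $+1$ and no deletion, which has mass $2^{-m}$. Every other term has $\epsilon_b\le0$ for some $b$. Since $u_a$ is positive and increases with the fields below it, induction from the leaves bounds the field of such a term by the field with $\epsilon_b=0$ and all other signs $+1$. The latter is below the chosen atom by at least $e^{-C_0m}$. ∎

**Proof of Lemma 2.** Let $\rho=\xi_1*\dots*\xi_D$, so that $\mathbb E|\hat\rho(t_0)|\ge Y^D$. We construct a smooth function $\chi$, compactly supported in $(0,\infty)$, with $\int\chi\circ\varphi\,d\rho=\hat\rho(t_0)$.

In the first case, take $\chi(\varphi(x))=e^{it_0x}\vartheta(x)$, where $\vartheta$ is a fixed smooth cutoff equal to $1$ on $[-Dx_*,Dx_*]$.

In the even case, take $\chi(\varphi(x))=2\cos(t_0x)\vartheta(x)$. Here $\vartheta$ is supported in $[-1,Dm+1]$, has derivatives bounded independently of $m$, and satisfies $\vartheta(x)+\vartheta(-x)=1$ for $|x|\le Dm$. Since $\kappa=1$, each derivative of $\varphi^{-1}(u)=\ln(e^u-1)$ is bounded on $[\varphi(-1),\infty)$.

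In both cases $\|\chi^{(j)}\|_1\le C_Dm\tau^j$ for $0\le j\le D+3$. On $(0,\infty)$ the measure $\nu$ equals $\varphi_*\rho$ or half of it. Fourier inversion gives
$$Y^D\le C_Dm\int\min\big(1,(\tau/|t|)^{D+3}\big)\,\mathbb E|\hat\nu(t)|\,dt .$$
Since $\mathbb E\|\nu\|\le(\tau Y)^D$, the range $|t|>\tau^2$ contributes at most $C_DmY^D/\tau\le Y^D/2$. The remaining range has length $2\tau^2$, and the claim follows for large $m$. ∎

**Proof of Lemma 3.** Let $x_0=0$ and $x_{j+1}=\varphi(-x_j)$. A chain with $j$ clauses, top sign $\pm$ and all other signs $-$ has field $\pm x_j$. By (8), the gaps $\eta_j=|x_{j+1}-x_j|$ satisfy
$$\kappa/5\le\eta_{j+1}/\eta_j\le1/2 .$$
Put $J=\lceil8\ln R\rceil$. For each top sign, let $G_R$ contain $\lceil2R/\eta_0\rceil$ single clauses and $J\lceil5/\kappa\rceil$ such chains with $J+1$ clauses.

Two chains with opposite top signs, cut at lengths $j$ and $j+1$, produce either of the fields $\pm\eta_j$. By greedy expansion in $\eta_0,\dots,\eta_J$, every point of $[-2R,2R]$ lies within $R^{-5}$ of $h(G)$ for some rooted subtree $G$.

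Define
$$g(y)=\int f(x+y)\,d\omega(x),\qquad \Omega=\sum_G\Big|\int f\,d(\omega*\mu_G)\Big| .$$
Inverting (6) gives $\delta_{h(G)}=\sum_{G'}\mu_{G'}$, where the sum is over the rooted subtrees of $G$. Therefore $|g(h(G))|\le\Omega$ for every $G$.

We extend this bound to all real $y$ by polynomial approximation.

* On a unit interval in $[-2R,2R]$, the function $g$ is analytic and bounded by $CRe^{R^2}$ in the disc of radius $2$ about the midpoint. Its Taylor polynomial of degree $3R^2$ has error at most $e^{-R^2}$ on the interval.
* For $y\ge R+1$ we have $g(y)=\int\ln(1+e^{-x-y})\,d\omega(x)$, because $\omega$ annihilates affine functions. The Taylor polynomial of degree $3R^2$ in the variable $e^{R+1-y}\in[0,1]$ has error at most $e^{-R^2}$. The range $y\le-R-1$ is symmetric.

In each case the points $h(G)$ give a $3R^{-5}$-net of the relevant unit interval. By Markov's polynomial inequality [15], the derivative of the polynomial is bounded there by $18R^4$ times its maximum modulus. It follows that
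$$\sup_{\mathbb R}|g|\le3(\Omega+e^{-R^2}).$$
We also have $|g(y)|\le e^{R^2+R-|y|}$, so $\|g\|_1\le20R^2(\Omega+e^{-R^2})$.

Finally, $f''$ has Fourier transform $\pi t/\sinh\pi t$. Hence
$$|\hat\omega(t)|=\pi^{-1}|t\sinh\pi t|\,|\hat g(t)|\le e^{4R}(\Omega+e^{-R^2})\qquad(|t|\le R).$$
The sum defining $\Omega$ has at most $2^{CR}$ terms, which completes the proof. ∎

**Proof of Lemma 4.** We use the following result from [12]. A Boolean function on $\{-1,1\}^r$ obtained by thresholding a real polynomial of degree at most $q$ has average sensitivity at most $3r^{1-2^{-q}}$. Equivalently, flipping a uniform coordinate of a uniform point changes its value with probability at most $3r^{-2^{-q}}$.

Draw two independent samples of each random element, and let $z\in\{-1,1\}^r$ select between them. Given the samples, $\Psi$ is a polynomial of degree at most $q$ in $z$. Take $z$ uniform, and obtain $z'$ by flipping a uniform coordinate. By hypothesis,
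$$\mathbb P\big(|\Psi(z)|\le M<|\Psi(z')|\big)\ge\varepsilon\,\mathbb P(|\Psi|\le M).$$
On this event one of the two threshold functions $\mathbf 1_{\Psi>M}$ and $\mathbf 1_{\Psi<-M}$ changes value. Its probability is therefore at most $6r^{-2^{-q}}$. ∎
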